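\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{A Short Proof of Conformal Selective Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCoRE procedure of Bai and Jin decides where to trust a prediction model, and it bounds the expected risk of the trusted cases in finite samples. This guarantee covers two risk metrics, two sampling models and three selection rules, and was established in seven theorems. We prove all of it from the definitions in less than a page. The proof does not condition on the unordered sample, and it needs neither the theory of weighted exchangeability nor that of positive dependence. It consists of two elementary estimates, both with precedents in other problems. One bounds an integral by length times height, and the other averages $n+1$ fractions whose sum is at most one. Separately, we evaluate in closed form the infimum that defines the SCoRE e-values. For exchangeable data all the nonzero e-values coincide, and one sort suffices to compute them.
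\end{abstract}

\section{Introduction}

A selective predictor reports a model's output on some inputs and abstains on the others \citep{geifman2017}. It is useful to the extent that the reported outputs are reliable. For binary errors, conformal selection gives a finite-sample guarantee of this kind \citep{jin2023selection}. \citet{bai2026} extended the guarantee to every bounded risk with a procedure called SCoRE, which computes an e-value for each test point and passes these e-values to a multiple testing rule. We ask:
\begin{quote}
\emph{How much machinery is needed to prove that SCoRE controls the risk?}
\end{quote}

For the full guarantee, the original proof supplements the usual e-BH argument with three tools.
\begin{itemize}[leftmargin=1.5em]
\item For \emph{exchangeable data}, it conditions on the unordered sample and works with the resulting law on the $(n+1)!$ orderings, once for each risk metric (their Appendices B.1 and B.4).
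\item For \emph{covariate shift}, it obtains a nonuniform law on the orderings from weighted exchangeability and repeats both calculations (Appendices B.10 and B.11).
\item For \emph{randomized selection}, it gives two separate arguments (Appendix B.8). One is a leave-one-out argument. The other combines an imported lemma on positive regression dependence (PRDS), summation by parts over the size of the selected set, and a case analysis.
\end{itemize}

\subsection{Our contributions}

We show that none of these three tools is needed. Theorem~\ref{thm:main} states the main result of \citet{bai2026}, the finite-sample validity of SCoRE. It contains their Theorems 3.2, 3.3, 4.2, 5.1, 5.5, 6.2 and 6.3, with no added hypothesis. Our proof has two steps and invokes no outside result.
\begin{enumerate}[label=(\roman*)]
\item If randomization selects a test point with probability $p$, then the selected set has size at least $pm/(\alpha E)$ whenever it contains that point. Here $E$ is the point's e-value, $m$ is the number of test points and $\alpha$ is the level. The probability $p$ cancels, for both forms of randomization.
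\item The product of weight, risk and e-value is at most the total weight times the test point's share of a symmetric sum. The shares add up to at most one, and the factor of weight is exactly the likelihood ratio that makes the data exchangeable.
\end{enumerate}
The devices behind these steps are known, and Section~\ref{subsec:related} credits them. Our contribution is to reduce the whole guarantee to them. We also give a closed form for the e-values, which appears to be new. It replaces Algorithms 3 and 4 of \citet{bai2026} and their correctness proofs. The proof of Theorem~\ref{thm:main} does not depend on it.

\paragraph{Paper outline.} Section~\ref{sec:setup} defines the procedure and states the theorem. Its two parts are proved in Section~\ref{sec:strategy} and Section~\ref{subsec:validity}. The closed form appears in Section~\ref{subsec:computation}, and Section~\ref{sec:discussion} discusses the scope of the simplification.

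\section{Problem setup}\label{sec:setup}

\subsection{Data and deployment risks}

Let $Z_i=(X_i,Y_i)$ for $i\in[n+m]$. The first $n$ points are used for calibration. The other $m$ are test points, whose labels are hidden. Fix a model $f$, a risk function $\mathcal L$ with values in $[0,1]$, a real-valued score $s$ and a nonnegative weight function $w$, and write
\[
L_i=\mathcal L(f,X_i,Y_i),\qquad S_i=s(X_i),\qquad w_i=w(X_i).
\]
We use the conventions $0/0=0\cdot\infty=0$, $x/0=\infty$ for $x>0$, and $\max\varnothing=-\infty$.

\begin{assumption}\label{ass:data}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Exchangeability.} The points $Z_1,\dots,Z_{n+m}$ are exchangeable, and $w\equiv1$.
\item \emph{Covariate shift.} The points are independent, the calibration points have law $P$, the test points have law $Q$, and $\mathrm dQ/\mathrm dP(x,y)=w(x)$.
\end{enumerate}
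\end{assumption}

A procedure returns a set $\cR\subseteq[m]$ of test points on which the model is trusted. Its \emph{selective deployment risk} is
\[
\mathrm{SDR}=\EE\bigg[\frac{\sum_{j=1}^m L_{n+j}\ind\{j\in\cR\}}{1\vee|\cR|}\bigg].
\]
For $m=1$ this is the \emph{marginal deployment risk}, $\mathrm{MDR}=\EE[L_{n+1}\ind\{1\in\cR\}]$.

\subsection{The SCoRE procedure and its guarantee}

\paragraph{The e-values.} Fix $\gamma>0$ and let $\cM=\{S_1,\dots,S_{n+m}\}$. For $j\in[m]$, put $I_j=[n]\cup\{n+j\}$ and $W_j=\sum_{i\in I_j}w_i$. Given a guess $\ell\in[0,1]$ for the hidden risk $L_{n+j}$, define the risk accumulated up to a cutoff $t$, and the budget available at that cutoff, by
\begin{align*}
H_j(t;\ell)&=w_{n+j}\,\ell\,\ind\{S_{n+j}\le t\}+\sum_{i=1}^n w_iL_i\ind\{S_i\le t\},\\
b_j(t)&=\frac{\gamma W_j}{m}\Big(1+\sum_{k\in[m]\setminus\{j\}}\ind\{S_{n+k}\le t\}\Big).
\end{align*}
The SCoRE e-value is
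\begin{equation}\label{eq:evalue}
E_{n+j}=\inf_{\ell\in[0,1]}\frac{W_j\ind\{S_{n+j}\le t_j(\ell)\}}{H_j(t_j(\ell);\ell)},
\qquad
t_j(\ell)=\max\{t\in\cM: H_j(t;\ell)\le b_j(t)\}.
\end{equation}
This is formula (6.2) of \citet{bai2026}, with their constraint $\mathrm{FR}_{n+j}(t;\ell)\le\gamma$ cleared of denominators and with $t$ ranging over $\cM$ as in their Algorithm 4. Taking $w\equiv1$ gives their (5.1). Taking $m=1$ gives their MDR e-values (6.1) and, when $w\equiv 1$, (4.1).

\paragraph{The selection rules.} Fix $\alpha\in(0,1)$. Given factors $\xi_1,\dots,\xi_m\in(0,1]$, SCoRE applies the e-BH rule of \citet{wang2022} to the ratios $E_{n+j}/\xi_j$. That is, it returns $\cR=\cC_{k^*}$, where
\begin{equation}\label{eq:ebh}
\cC_k=\{j\in[m]:\xi_j\le\alpha kE_{n+j}/m\},\qquad k^*=\max\{k\in\{0,\dots,m\}:|\cC_k|\ge k\}.
\end{equation}
The \emph{deterministic} rule sets every $\xi_j$ to one. \emph{Homogeneous boosting} sets them all equal to one uniform variable, and \emph{heterogeneous boosting} takes them to be independent uniform variables. The factors are drawn independently of the data and the e-values.

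\begin{theorem}[\citealp{bai2026}]\label{thm:main}
Let $\alpha\in(0,1)$ and $\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $E_{n+1},\dots,E_{n+m}$ are any nonnegative random variables with $\EE[L_{n+j}E_{n+j}]\le1$ for all $j$, then each of the three selection rules has $\mathrm{SDR}\le\alpha$.
\item Under Assumption~\ref{ass:data}, the variables in \eqref{eq:evalue} satisfy $\EE[L_{n+j}E_{n+j}]\le1$ for all $j$.
\end{enumerate}
Thus, under Assumption~\ref{ass:data}, SCoRE has $\mathrm{SDR}\le\alpha$. In particular, for $m=1$, the decision $\ind\{E_{n+1}\ge1/\alpha\}$ has $\mathrm{MDR}\le\alpha$.
\end{theorem}

Part (i) contains their Theorems 3.2, 3.3 and 5.5. Part (ii) contains their Theorems 4.2, 5.1, 6.2 and 6.3.

\subsection{Related work}\label{subsec:related}

\paragraph{Conformal risk control.} The procedure and the theorem are due to \citet{bai2026}. We keep the first move of their proof, which is to insert the true risk in \eqref{eq:evalue} so that the cutoff becomes symmetric. They also note that the two metrics agree when $m=1$. Averaging over an augmented sample at a symmetric cutoff underlies conformal risk control \citep{angelopoulos2024}, and dividing by a symmetric sum is the standard way to form a conformal e-value \citep{vovk2025}. \citet{bairamdas2026} relate these two ideas and point out that the SCoRE e-values combine them.

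\paragraph{Covariate shift.} The usual treatment conditions on the unordered sample and applies weighted exchangeability \citep{tibshirani2019,jin2023model}. We instead change the law of one test point and average. \citet[Theorem 1 and Appendix A.2]{meghrazi2026} use the same calculation for a weighted conformal e-value in backward conformal prediction. Theirs is the closest precedent for our proof of part (ii), in which the summands also involve a cutoff computed from all the data.

\paragraph{Randomized multiple testing.} For ordinary e-values, homogeneous boosting is the U-eBH procedure of \citet{xu2023}, who prove its validity by stochastic rounding. Both forms of boosting also fall under \citet[Theorem 4]{ignatiadis2024}, which is a PRDS result. Our proof of part (i) uses the more elementary idea of \citet[Lemma 3.2(i)]{blanchard2008}, who apply it to independent p-values. It serves equally well for a shared factor, because the selected set is still monotone in a single uniform variable. The resulting inequality \eqref{eq:share} is a self-consistency condition averaged over the randomization; \citet{bairamdas2026} use such a condition for U-eBH.

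\section{General strategy: from e-values to risk control}\label{sec:strategy}

We need two properties of \eqref{eq:ebh}. First, $|\cR|\ge k^*$, so
\begin{equation}\label{eq:sc}
j\in\cR\quad\Longrightarrow\quad \xi_j\le\frac{\alpha E_{n+j}}{m}\,|\cR|.
\end{equation}
Second, lowering any of the factors can only enlarge each $\cC_k$, hence $k^*$, and hence $\cR$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Hold the risks and the e-values fixed, pick $j\in[m]$, and let $a=\alpha E_{n+j}/m$. It suffices to show that
\begin{equation}\label{eq:share}
\EE_\xi\bigg[\frac{\ind\{j\in\cR\}}{1\vee|\cR|}\bigg]\le a,
\end{equation}
where $\EE_\xi$ averages over the factors. Indeed, multiplying by $L_{n+j}$, summing over $j$ and taking expectations then gives $\mathrm{SDR}\le(\alpha/m)\sum_j\EE[L_{n+j}E_{n+j}]\le\alpha$.

For the deterministic rule, \eqref{eq:share} is just \eqref{eq:sc}. For either boosted rule, let $\cR(u)$ be the selected set when $\xi_j=u$, with the other factors held fixed in the heterogeneous case. This set shrinks as $u$ grows. So there is a $p\in[0,1]$ such that $j\in\cR(u)$ for $u<p$ and $j\notin\cR(u)$ for $u>p$. If $p=0$, there is nothing to prove. Otherwise, for $0<u<v<p$, \eqref{eq:sc} gives
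\[
v\le a|\cR(v)|\le a|\cR(u)|.
\]
Letting $v\uparrow p$ yields $1/|\cR(u)|\le a/p$. Therefore $\int_0^p \mathrm du/|\cR(u)|\le a$, and \eqref{eq:share} follows.
\end{proof}

\section{Risk control with conformal e-values}\label{sec:evalues}

\subsection{Validity of the e-values}\label{subsec:validity}

One calculation covers both risk metrics and both sampling models.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $j$, and set
\[
T=t_j(L_{n+j}),\qquad U_i=w_iL_i\ind\{S_i\le T\},\qquad U=\sum_{i\in I_j}U_i .
\]
Permuting $(Z_i)_{i\in I_j}$ does not change $\cM$, $W_j$, $b_j(t)$ or $H_j(t;L_{n+j})=\sum_{i\in I_j}w_iL_i\ind\{S_i\le t\}$. It therefore leaves $T$ and $U$ unchanged and permutes the $U_i$. Choosing $\ell=L_{n+j}$ in \eqref{eq:evalue} gives
\begin{equation}\label{eq:oracle}
w_{n+j}L_{n+j}E_{n+j}\le W_j\,\frac{U_{n+j}}{U},
\end{equation}
where both sides vanish if $U_{n+j}=0$.

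In case (a), let $\EE_0=\EE$. In case (b), let $\EE_0$ be the expectation when the single point $Z_{n+j}$ is drawn from $P$ instead of $Q$. In both cases $\EE[\,\cdot\,]=\EE_0[w_{n+j}\,\cdot\,]$, and under $\EE_0$ the joint law of the data is invariant under permutations of $I_j$. Hence $\EE_0[w_i]=1$ for every $i\in I_j$, and $\EE_0[W_jU_i/U]$ is the same for every $i\in I_j$. By \eqref{eq:oracle},
\[
\EE[L_{n+j}E_{n+j}]
\le\EE_0\bigg[W_j\frac{U_{n+j}}{U}\bigg]
=\frac1{n+1}\,\EE_0\bigg[W_j\sum_{i\in I_j}\frac{U_i}{U}\bigg]
\le\frac{\EE_0[W_j]}{n+1}=1. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The proof also covers two variants mentioned by \citet{bai2026}. The infimum in \eqref{eq:evalue} may be restricted to the attainable risks, since only $\ell=L_{n+j}$ was used. In case (a), the model and the score may depend on the data, provided that the pairs $(S_i,L_i)$ remain exchangeable, since the data enter only through these pairs.
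\end{remark}

\subsection{Efficient computation}\label{subsec:computation}

\citet[Proposition 5.2]{bai2026} evaluate \eqref{eq:evalue} by building and pruning a list of candidate cutoffs for each test point, in total time $O((n+m)m+(n+m)\log(n+m))$. Their algorithm already treats the cases $S_{n+j}>t_j(1)$ and $t_j(0)=t_j(1)$ directly. The next result, proved in Appendix~\ref{app:closed}, shows that the two extreme cutoffs always suffice.

\begin{prop}\label{prop:closed}
For every $j\in[m]$,
\[
E_{n+j}=\frac{W_j\ind\{S_{n+j}\le t_j(1)\}}{\min\{H_j(t_j(0);1),\ b_j(t_j(0))\}}.
\]
\end{prop}

Without weights, the two cutoffs can be shared by all test points. Let $c=\gamma(n+1)/m$ and
\[
A(t)=\sum_{i=1}^nL_i\ind\{S_i\le t\},\quad
N(t)=\sum_{j=1}^m\ind\{S_{n+j}\le t\},\quad
\tau_\ell=\max\{t\in\cM:\ell+A(t)\le cN(t)\}.
\]
The following corollary is proved in Appendix~\ref{app:common}.

\begin{corollary}\label{cor:common}
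Let $w\equiv1$ and $\cB=\{j\in[m]:S_{n+j}\le\tau_1\}$.
\begin{enumerate}[label=(\roman*)]
\item The e-values are
\[
E_{n+j}=\frac{(n+1)\ind\{j\in\cB\}}{\min\{1+A(\tau_0),\ cN(\tau_0)\}},
\]
and all $m$ of them can be computed in time $O((n+m)\log(n+m))$.
\item Suppose that $\gamma=\alpha$, that $\cB\neq\varnothing$, and that all factors equal some $\xi\in(0,1]$, as in the deterministic and homogeneous rules. Then $\cR=\cB$ if $\xi\le N(\tau_1)/N(\tau_0)$, and $\cR=\varnothing$ otherwise.
\end{enumerate}
\end{corollary}

\citet[Appendix A.2]{bai2026} use these two cutoffs to define conservative e-values for $\gamma=\alpha$. Their construction amounts to keeping only the second entry of the minimum in part (i).

\section{Discussion}\label{sec:discussion}

The finite-sample validity of SCoRE rests on \eqref{eq:share} and \eqref{eq:oracle}. The first uses only that the selection rule is monotone and satisfies \eqref{eq:sc}. The second holds for any cutoff, and its right side has $\EE_0$-mean at most one whenever the cutoff is symmetric at the true risk. The particular budget $b_j$ and the constant $\gamma$ matter only for power.

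The gain varies across the theorem. For exchangeable data with deterministic selection, the original argument was already short, and we remove one step from it: linearity of expectation replaces the conditional law of the ordering. The larger gains are under covariate shift, which now needs no separate proof, and under boosting, where a few lines replace both original arguments and the PRDS lemma. The asymptotic results of \citet{bai2026} on optimal scores and estimated weights are separate statements, and we do not reprove them.

\appendix

\section{Proof of additional results}

\subsection{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

\begin{proof}
We drop the subscript $j$ from $H_j$, $b_j$, $t_j$ and $W_j$. The functions $H$ and $b$ are nondecreasing in each argument, and $t(\ell)$ is nonincreasing in $\ell$. If $S_{n+j}>t(1)$, then the term $\ell=1$ in \eqref{eq:evalue} is zero, so both sides of the claim vanish.

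Otherwise $S_{n+j}\le t(\ell)$ for every $\ell$, and $E_{n+j}=W/\sup_\ell H(t(\ell);\ell)$. Write $t_0=t(0)$ and $h=\min\{H(t_0;1),b(t_0)\}$. For every $\ell$,
\[
H(t(\ell);\ell)\le H(t_0;1)\qquad\text{and}\qquad H(t(\ell);\ell)\le b(t(\ell))\le b(t_0),
\]
so the supremum is at most $h$. Conversely, $H(t_0;0)\le h\le H(t_0;1)$ and $H(t_0;\cdot)$ is affine, so $H(t_0;\ell)=h$ for some $\ell\in[0,1]$. Since $h\le b(t_0)$, this $\ell$ has $t(\ell)=t_0$. The supremum therefore equals $h$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:common}}\label{app:common}

\begin{proof}
(i) For $t\ge S_{n+j}$ we have $H_j(t;\ell)=\ell+A(t)$ and $b_j(t)=cN(t)$. Hence $S_{n+j}\le t_j(\ell)$ if and only if $S_{n+j}\le\tau_\ell$, and in that case $t_j(\ell)=\tau_\ell$. As $\tau_1\le\tau_0$, the formula follows from Proposition~\ref{prop:closed}. Once the scores are sorted, running sums give $A$, $N$, $\tau_0$ and $\tau_1$ in linear time.

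(ii) Let $h=\min\{1+A(\tau_0),cN(\tau_0)\}$. By (i), each set $\cC_k$ in \eqref{eq:ebh} is either $\cB$ or empty. So $\cR=\cB$ if $\cC_{|\cB|}=\cB$, and $\cR=\varnothing$ otherwise. Since $|\cB|=N(\tau_1)$ and $\gamma=\alpha$, the condition $\cC_{|\cB|}=\cB$ reads
\[
\xi\le cN(\tau_1)/h.
\]
If $\tau_0=\tau_1$, then $h\le cN(\tau_1)$, so this condition holds, as does $\xi\le N(\tau_1)/N(\tau_0)=1$. If $\tau_0>\tau_1$, then $1+A(\tau_0)>cN(\tau_0)$ by the maximality of $\tau_1$. Thus $h=cN(\tau_0)$, and the condition becomes $\xi\le N(\tau_1)/N(\tau_0)$.
\end{proof}

\end{document}
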